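\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\FB}{\text{GFT}_{\text{FB}}}
\newcommand{\RO}{\text{GFT}_{\text{RO}}}
\newcommand{\SO}{\text{GFT}_{\text{SO}}}
\newcommand{\BO}{\text{GFT}_{\text{BO}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}

\title{\bfseries Elementary Lower Bounds for the Random Offerer Mechanism in Bilateral Trade}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In bilateral trade with independent private values, the Random Offerer (RO) mechanism tosses a fair coin to decide who makes a take-it-or-leave-it offer. Its gains from trade can be less than half of the first best (FB): \citet{CGLM26} found an instance with $\FB/\RO\approx 2.0749$ by AI-guided search and evaluated it by computer. Later improvements use interval arithmetic or a recursion with error estimates.

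We prove the lower bound by hand in half a page, with the larger constant $\mathbf{2.1}$. The seller follows a single power law, the buyer is equal-revenue, and the only numerical estimate is $(6/5)^{15}<16$. A separate elementary argument shows that the worst-case ratio is at least $6\ln 2/(1+\ln 2)\approx\mathbf{2.4563}$, improving the bound $2.2886$ of \citet{SC26}.
\end{abstract}

\section{Introduction}

In bilateral trade, a seller with a private cost $s$ meets a buyer with an independent private value $b$, and a sale creates gains from trade (GFT) equal to $b-s$. The first-best (FB) rule trades whenever $b\ge s$. By the theorem of \citet{MS83}, this rule is in general out of reach for incentive compatible, individually rational and budget balanced mechanisms.

The Random Offerer (RO) mechanism meets these constraints by letting a randomly chosen agent name the price. Its loss on an instance is measured by
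\[
\rho=\frac{\FB}{\RO},
\]
and we write $\rho^*$ for the supremum of $\rho$ over all instances. The main result of \citet{CGLM26} is that $\rho^*\ge 2.0749$. Their seller is a mixture of power laws with a sinusoidally modulated exponent, and their proof is a program that computes the optimal offers of about $20{,}000$ types on each side.

In this work we show that the mixture, the modulation and the computer can all be dropped. For any $H\ge 2^{60}$, take $s\in[0,H]$ and $b\in[1,H]$ with
\begin{equation}\label{eq:instance}
\Pr[s\le x]=\Bigl(\frac{x}{H}\Bigr)^{1/15}\quad(0\le x\le H),
\qquad
\Pr[b\ge x]=\frac1x\quad(1\le x\le H).
\end{equation}
The seller asks for $H$ and the buyer offers $b/16$. Three short calculations then give $\rho>\mathbf{2.1}$ (Theorem~\ref{thm:main}). This is a complete proof of the lower bound of Cai et al., with a different instance as the witness.

We add two results that this proof does not need. First, for large enough $H$ the bound survives rounding to integers, so it also holds with finite supports and the discrete equal-revenue buyer that Cai et al.\ use (Corollary~\ref{cor:discrete}). Second, a symmetric family of bounded distributions gives, in the limit,
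\[
\rho^*\ \ge\ \frac{6\ln 2}{1+\ln 2}\ \approx\ \mathbf{2.4563}
\]
(Theorem~\ref{thm:layers}). This bound remains valid when $\RO$ is replaced by the GFT of the better of the seller-offering and buyer-offering mechanisms.

\section{Related Work}

\paragraph{Guarantees for the Random Offerer Mechanism.}
The mechanism is due to \citet{BCWZ17}. \citet{DMSW22} proved $\rho^*\le 8.23$. The constant was lowered to $3.15$ by \citet{Fei22}, to $\pi$ by \citet{Jo26}, and to $e$ by \citet{BWZ26}.

\paragraph{Hard Instances.}
\citet{CGMZ21} and \citet{BDK21} showed that $\rho^*>2$. The latter reach about $2.02$ by pairing a perturbed equal-revenue buyer with its mirror image. We know of two papers that improve on \citet{CGLM26}, and hence also prove their bound.
\begin{itemize}
\item \citet{Jo26} obtains $2.1727$ from an equal-revenue buyer and a three-piece seller whose lowest piece is a tilted power law. The proof fixes five parameters, takes two limits, and encloses three integrals by interval arithmetic.
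\item \citet{SC26} obtain $2.2886$ by nesting hyperbolic seller distributions at smaller and smaller scales and transporting buyer values downward. The proof establishes a recurrence with uniform error bounds, and the constant solves a transcendental system.
\end{itemize}

\paragraph{Relation to This Work.}
Theorem~\ref{thm:main} is closest to \citet{CGLM26} and \citet{Jo26}. Both pair an equal-revenue buyer with a modified power law, and our computations of the offers and of the first best are simple cases of those in Jo's paper. Our observation is that an unmodified power law suffices. Every buyer type then realizes the same fraction of its first-best gains, so the buyer-offering integral never has to be evaluated.

Theorem~\ref{thm:layers} uses the nested layers of \citet{SC26}, the mirror symmetry of \citet{BDK21}, and a shift of the hyperbola to remove ties, as in \citet{Jo26}. The new step is to nest layers at both ends of the interval. All our proofs are self-contained.

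\section{Problem Formulation}

\subsection{Bilateral Trade Setting}
The cost $s$ and the value $b$ are independent, nonnegative and bounded, and their distributions are public. We write $F_s(x)=\Pr[s\le x]$. Since $(b-s)^+$ is the length of $\{x: s\le x\le b\}$, independence gives
\begin{equation}\label{eq:fb}
\FB=\E[(b-s)^+]=\int_0^\infty \Pr[s\le x]\,\Pr[b\ge x]\,dx .
\end{equation}
We only consider instances with $\FB>0$.

\subsection{The Random Offerer Mechanism}
The mechanism runs each of the following with probability $1/2$, so that $\RO=\frac12(\SO+\BO)$.
\begin{enumerate}
\item \textbf{Seller-Offering (SO).} The seller asks for a price $p_s^*(s)$ that maximizes $(p-s)\Pr[b\ge p]$, and $\SO=\E[(b-s)\,\I(b\ge p_s^*(s))]$.
\item \textbf{Buyer-Offering (BO).} The buyer offers a price $p_b^*(b)$ that maximizes $(b-p)F_s(p)$, and $\BO=\E[(b-s)\,\I(s\le p_b^*(b))]$.
\end{enumerate}
Our results hold however ties between optimal prices are broken.

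\section{Methodology: A Single Power Law}

This section motivates the choice~\eqref{eq:instance} and is not used in the proofs.

\paragraph{Buyer Distribution.}
An equal-revenue buyer drives the seller to ask for the top value $H$. If $F_s(x)=(x/H)^\alpha$, then $\SO\le 1$, while $\FB\to1/\alpha$ as $H\to\infty$. Seller offers thus capture only an $O(\alpha)$ share of the first best.

\paragraph{Seller Distribution.}
A power law is scale invariant. Every buyer offers the same fraction $t=\alpha/(1+\alpha)$ of her value, and buyer offers capture the share $(1+t)t^\alpha=1-\alpha\ln(1/\alpha)+O(\alpha)$. Because of the logarithm, the two shares add up to less than $1$ for small $\alpha$, which means $\rho>2$. We take $\alpha=1/15$.

\section{Results}

\subsection{Main Result}

\begin{theorem}\label{thm:main}
For every $H\ge 2^{60}$, the instance~\eqref{eq:instance} has $\rho>960/457>2.1$. In particular, $\rho^*>2.0749$.
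\end{theorem}

\begin{proof}
For $0<p\le H$, the cost conditioned on $s\le p$ is distributed as $pU^{15}$ with $U$ uniform on $[0,1]$, so its mean is $p/16$. Hence, for fixed $b$,
\begin{equation}\label{eq:gain}
\E_s[(b-s)\,\I(s\le p)]=\Bigl(b-\frac p{16}\Bigr)\Bigl(\frac pH\Bigr)^{1/15}.
\end{equation}

\emph{First best.} By~\eqref{eq:fb} and $H^{1/15}\ge16$,
\[
\FB\ \ge\ \int_1^H\Bigl(\frac xH\Bigr)^{1/15}\frac{dx}{x}
\ =\ 15\bigl(1-H^{-1/15}\bigr)\ \ge\ 15\cdot\frac{15}{16}.
\]

\emph{Seller offers.} Almost surely $0<s<H$. The seller's profit is $p-s$ for $p\le1$, is $1-s/p$ for $1\le p\le H$, and is $0$ for $p>H$. Its unique maximizer is $p=H$. Trade therefore occurs exactly when $b=H$, which has probability $1/H$, and
\[
\SO=\frac1H\Bigl(H-\frac H{16}\Bigr)=\frac{15}{16}\ \le\ \frac1{15}\,\FB .
\]

\emph{Buyer offers.} The buyer maximizes $(b-p)p^{1/15}$. The derivative has the sign of $b-16p$, so she offers $b/16$. Her trades yield~\eqref{eq:gain} at $p=b/16$, while the first best yields~\eqref{eq:gain} at $p=b$. The quotient does not depend on $b$, so
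\[
\frac{\BO}{\FB}=\frac{1-1/256}{1-1/16}\cdot16^{-1/15}
=\frac{17}{16}\cdot 16^{-1/15}<\frac{17}{16}\cdot\frac56=\frac{85}{96}.
\]
The inequality holds because $(6/5)^5=2.48832<5/2$ and $(5/2)^3<16$.

Adding the two bounds gives $2/\rho<\frac1{15}+\frac{85}{96}=\frac{457}{480}$.
\end{proof}

\subsection{Integer-Valued Distributions}

\begin{corollary}\label{cor:discrete}
For all sufficiently large integers $H$, the instance on $\{1,\dots,H\}$ with $\Pr[s'\le m]=(m/H)^{1/15}$ and $\Pr[b'\ge m]=1/m$ has $\rho>2.1$.
\end{corollary}

\begin{proof}
Draw $(s,b)$ from~\eqref{eq:instance} and put $s'=\lceil s\rceil$ and $b'=\lfloor b\rfloor$. Primes will refer to this rounded instance. Let $\delta=H^{-1/15}\,\E[b]=H^{-1/15}(1+\ln H)$.

Rounding lowers $b-s$ by at most $2$, and $\Pr[s\le b]=\E[(b/H)^{1/15}]\le\delta$. Thus $\FB'\ge\FB-2\delta$.

A seller with $s'<H$ still asks for $H$, since rounding preserves the acceptance probability at $H$ and raises it at no price. A seller with $s'=H$ generates no gains. Thus $\SO'\le\SO$.

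An optimal buyer offer that is at least $1$ must be an integer. Since $(b'-p)p^{1/15}$ strictly decreases for $p\ge b'/16$, every optimal offer is at most $\lceil b'/16\rceil\le b/16+1$. So any new trade has $b/16<s\le b/16+1$ and gains at most $b$. By concavity of $F_s$, this interval has probability at most $F_s(1)=H^{-1/15}$. Thus $\BO'\le\BO+\delta$.

As $H\to\infty$ we have $\delta\to0$, while $\FB>14$ and $\SO+\BO<\frac{457}{480}\FB$. The rounded ratio is therefore at least $960/457-o(1)$.
\end{proof}

\subsection{A Stronger Bound from Symmetric Distributions}

\begin{theorem}\label{thm:layers}
For every $c<6\ln2/(1+\ln2)$ there is an instance with bounded supports such that $\FB>c\cdot\max\{\SO,\BO\}$. Consequently $\rho^*\ge 6\ln2/(1+\ln2)$.
\end{theorem}

We line up rescaled copies of one pair of distributions, with weights $\dots,\frac14,\frac12,1,\frac12,\frac14,\dots$. The first best collects from all of them, for a total weight of $3$. In the limit, each offering mechanism collects only from the middle copy and one side, for a total weight of $2$.

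\begin{proof}
\emph{The distributions.} Fix $0<r<1/2$, and let $T=1+r$ and $h(y)=\min\{2,1/y\}$. For an integer $k\ge0$, call $(r^{k+1},r^k]$ \emph{layer $k$}. For $x\in(0,1)$ in layer $k$, put
\[
F(x)=2^{-k}\,h(T-x/r^k),\qquad G(x)=r^{-k}\,h(x/r^k).
\]
For $x\in[1,T)$, put $F(x)=G(T-x)$ and $G(x)=F(T-x)$. Then $G(x)=F(T-x)$ on all of $(0,T)$, and $G(1)=1$.

Across layer $k$, the function $F$ rises continuously from $2^{-k}$ to $2^{1-k}$, and $G$ falls continuously from $2r^{-k}$ to $r^{-k}$. So $F$ is continuous and nondecreasing on $(0,1)$, with $F(r^{k+1})=2^{-k}$. Since $r<1/2$, the function $G$ is nonincreasing and left-continuous on $(0,1]$. By reflection, $F$ is nondecreasing and right-continuous on all of $(0,T)$, with limits $0$ and $\infty$ at the endpoints. For $0<\varepsilon\le1$ we can therefore take independent $s,b\in(0,T)$ with
\[
\Pr[s\le x]=\min\{1,\varepsilon F(x)\},\qquad \Pr[b\ge x]=\min\{1,\varepsilon G(x)\}.
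\]

\emph{First best.} Let $A_r=\int_r^1h(y)\,h(T-y)\,dy$. The integral of $FG$ over layer $k$ is $2^{-k}A_r$, and $[1,T)$ is the mirror image of the layers $k\ge1$. By~\eqref{eq:fb} and monotone convergence,
\begin{equation}\label{eq:layers-fb}
\lim_{\varepsilon\to0}\frac{\FB}{\varepsilon^2}=\int_0^TF(x)G(x)\,dx=\Bigl(1+2\sum_{k\ge1}2^{-k}\Bigr)A_r=3A_r .
\end{equation}

\emph{Buyer offers.} Let $J_0=(r,T)$, and let $J_k$ be layer $k$ for $k\ge1$. We claim that a buyer with $b\in J_k$ offers at most $r^{k+1}$. For $r^{k+1}\le p<b$, her profit satisfies
\[
(b-p)\Pr[s\le p]\ \le\ \varepsilon\,2^{-k}r^k\,\frac{b-p}{Tr^k-p},
\]
with equality at $p=r^{k+1}$. For $p<1$ this follows from $h(y)\le1/y$. For $p\ge1$ we have $k=0$, and it follows from $F(p)=G(T-p)\le1/(T-p)$. The right side is positive, and it is strictly decreasing in $p$ because $b<Tr^k$. Offers $p\ge b$ earn at most $0$, so the claim holds.

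A buyer in $J_k$ thus trades with probability at most $\varepsilon2^{-k}$, and each trade gains at most $b$. For $0<x\le r^k$ we have
\[
\Pr[b\in J_k,\ b\ge x]\le\varepsilon r^{-k}h(x/r^k).
\]
On layer $k$ the right side is $\varepsilon G(x)$, and below that layer it is $2\varepsilon r^{-k}\ge\Pr[b>r^{k+1}]$. Integrating over $x$ gives $\E[b\,\I(b\in J_k)]\le\varepsilon\int_0^1h(y)\,dy=\varepsilon(1+\ln2)$ for $k\ge1$. For $k=0$, the range $1<x<T$ adds at most $\varepsilon r$ to this bound. Summing over $k$,
\begin{equation}\label{eq:layers-bo}
\BO\le\varepsilon^2\bigl(2(1+\ln2)+r\bigr).
\end{equation}

\emph{Seller offers.} The map $(s,b)\mapsto(T-b,\,T-s)$ preserves the joint distribution and the gains $b-s$, and it exchanges the two pricing problems. So~\eqref{eq:layers-bo} also holds for $\SO$.

Finally, as $r\to0$, bounded convergence gives
\[
A_r\to\int_0^1h(y)\,h(1-y)\,dy=2\int_{1/2}^1\frac2y\,dy=4\ln2 .
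\]
Choose $r$ so small that $3A_r>c\,(2(1+\ln2)+r)$. By~\eqref{eq:layers-fb} and~\eqref{eq:layers-bo}, every sufficiently small $\varepsilon$ gives the required instance.
\end{proof}

\section{Conclusion}

A single power law facing an equal-revenue buyer already has approximation ratio above $2.1$, and this can be checked by hand. The example uses a much wider range of values than the $H=20{,}000$ searched by \citet{CGLM26}, which costs nothing in a closed-form argument.

Nesting layers at both ends of the interval gives a larger ratio. Together with the guarantee of \citet{BWZ26}, Theorem~\ref{thm:layers} yields $2.456<\rho^*\le e$. We chose its parameters for ease of calculation, and we do not determine the exact value of $\rho^*$.

\end{document}
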